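# Slide Statistics and Heavy-Tailed Returns

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ralph proposed testing models of financial returns with the slide statistics $\rho_1,\rho_2,\dots$ of a set of $r$ windows of $n$ consecutive returns. We find the limiting distribution of the underlying nearest neighbour distances for independent returns with tail index $0<\alpha<4$, $\alpha\ne2$, as $n\to\infty$, for every sample size with $r/n\to\infty$. For $\alpha<2$, the range of the stable models, the answer is a staircase. When $n^k\ll r\ll n^{k+1}$, the nearest neighbour cancels exactly the $k$ largest returns of a window, and every slide statistic converges to a constant determined by $\alpha$ and $k$. We also find the law at each jump, and prove that the distances concentrate if and only if $r$ outgrows every power of $n$. For $2<\alpha<4$, exactly one return is cancelled until $\ln r$ reaches the order $(\ln n)^{\alpha/2}$. Beyond these thresholds the fluctuations are Gaussian, with an explicit variance. As an application, we show that a single return distribution can give either sign of $\rho_2$, depending on the sample size.

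## 1. Introduction

We compute the curves that the slide statistics assign to heavy-tailed models of financial returns. Given returns $U_1,U_2,\dots$, let $T_n$ consist of the $r$ windows $Y_i=(U_i,\dots,U_{i+n-1})$ in $\mathbb R^n$, and let $d_i$ be the Euclidean distance from $Y_i$ to its nearest neighbour in $T_n$. Ralph's slide statistics $\rho_j(T_n)$ [8, 9] are scale invariant functions of the $d_i$. In [9] he plotted them against $n$ for the S&P 500 and argued that a model of returns should reproduce these curves. He also used simulations to reject the stable distributions, and asked what governs the sign of $\rho_2$. All of this calls for knowing which curve a given model produces.

For stable returns of index $\alpha<2$, the answer depends discontinuously on $\ln r/\ln n$. A few large returns carry most of the length of a window. Another window reproduces one of them, in the correct position, with probability of order $1/n$. So a sample of size $n^k\ll r\ll n^{k+1}$ contains a window that cancels $k$ of them, but none that cancels $k+1$. We prove that the numbers $d_i^2/n^{2/\alpha}$ are then asymptotically distributed as a multiple of
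$$S_k=\sum_{l>k}\Gamma_l^{-2/\alpha},$$
where $\Gamma_1<\Gamma_2<\cdots$ are the points of a Poisson process of rate one.

Empirical returns have a tail index near $3$ [5], and here the staircase collapses to one step. A large sample now gains more by supplying an unusually quiet window than by matching large returns. The largest return is still cancelled, because sliding a window brings one large return into position at almost no cost.

Table 1 summarizes the results. It is exhaustive, since every sequence of sample sizes with $r/n\to\infty$ has a subsequence in one of its rows.

| Tail index | Sample size | Limit shape of $\ln d_i$ | Order of $\rho_1(T_n)$ | Theorem |
|---|---|---|---|---|
| $\alpha<2$ | $n^k\ll r\ll n^{k+1}$ | $\frac12\ln S_k$ | $1$ | 1 |
| $\alpha<2$ | $r\sim\kappa n^k$, $k\ge2$ | an explicit law between two steps | $1$ | 2 |
| $\alpha<2$ | $\ln n\ll\ln r\ll n$ | normal | $\sqrt{L/\ln r}$ | 4 |
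| $2<\alpha<4$ | $\ln r\ll(\ln n)^{\alpha/2}$ | a stable sum without its largest term | $n^{2/\alpha-1}$ | 3 |
| $2<\alpha<4$ | $\ln r\sim\kappa(\ln n)^{\alpha/2}$ | the same sum with its terms capped | $n^{2/\alpha-1}$ | 3 |
| $2<\alpha<4$ | $(\ln n)^{\alpha/2}\ll\ln r\ll n$ | normal | $n^{2/\alpha-1}L^{1-\alpha/4}(\ln r)^{1/2-2/\alpha}$ | 4 |
| both | $\ln r\ge\kappa n$ | normal | $n^{-1/2}$ | 4 |

*Table 1. Here $L=\ln(n/\ln r)$ and $\kappa$ is a positive constant.*

Nearest neighbour distances have mostly been studied in three settings. In fixed dimension there are laws of large numbers for independent points [7] and Poisson approximations for mixing time series [14]. In growing dimension, the distances within a fixed sample concentrate under moment conditions [2, 3]. Finally, $\ln r\asymp n$ is the setting of lossy pattern matching. There Dembo and Kontoyiannis [4] and Yang and Zhang [12] approximated the logarithm of the probability of a ball by a sum of independent terms, under moment conditions that exclude our returns. Section 6 uses their tilting method, and their work suggests the last row of the table. The other rows appear to be new. Trimmed stable sums come from the classical theory of order statistics [6], and counting large jumps to find a polynomially small probability is familiar from heavy-tailed large deviations [11]. The list of the $d_i$ is also an unnormalized form of the matrix profile used in data mining [13].

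In Section 2, we express the slide statistics in terms of the distribution of $\ln d_i$. Section 3 collects the basic estimates. The staircase is established in Section 4, the finite variance case in Section 5 and the Gaussian limits in Section 6. In Section 7, we apply these results to the shape of the $\rho_1$ curve and the sign of $\rho_2$.

## 2. The Slide Numbers of a Distribution

Let $W$ be a bounded random variable with decreasing quantile function $w:(0,1)\to\mathbb R$. Put $A(t)=\int_0^1e^{tw}dx$ and $B(t)=-\int_0^1e^{tw}\ln x\,dx$. The slide function of $e^w$, as defined in [9], is
$$\sigma(t)=-1-\int_0^1\frac{e^{tw}}{A(t)}\ln\frac{xe^{tw}}{A(t)}\,dx=-1+\frac{B(t)-tA'(t)}{A(t)}+\ln A(t).\tag{1}$$
Its $j$th derivative at $0$ is a polynomial in the integrals $\int w^l\,dx$ and $\int w^l\ln x\,dx$ with $l\le j$.

**Definition 1.** If $W\in L^q$ for some $q>j$, let $\psi_j[W]$ be the value of this polynomial. The slide statistic $\rho_j(T_n)$ is $\psi_j$ of the empirical distribution of $\ln d_1,\dots,\ln d_r$.

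**Proposition 1.** *For $c>0$ we have $\psi_j[cW+c']=c^j\psi_j[W]$. If $EW=0$, then*
$$\psi_1[W]=-\int_0^1w\ln x\,dx,\qquad\psi_2[W]=\int_0^1(-\ln x-2)\,w^2\,dx.\tag{2}$$
*Also $\psi_1[W]>0$ unless $W$ is constant, and $\psi_2[\mathcal N]<0$ for a standard normal variable $\mathcal N$.*

*Proof.* Adding a constant to $w$ leaves (1) unchanged, and multiplying $w$ by $c$ rescales $t$. Expanding (1) to second order gives (2). Unbounded variables follow by truncation. The first integral in (2) is the covariance of $w$ with the strictly decreasing function $-\ln x$, which gives its sign. With $R(z)=-\ln P(\mathcal N>z)$, two integrations by parts give $\psi_2[\mathcal N]=ER''(\mathcal N)-1$. This is negative because $1-R''(z)$ is the variance of $\mathcal N$ given $\mathcal N>z$. ∎

**Definition 2.** The distances have *shape $W$ at scale $\tau_n$* if, for some constants $c_n$, the empirical distribution of the variables $W_i=(\ln d_i-c_n)/\tau_n$ converges weakly in probability to the law of $W$.

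This holds whenever $r/n\to\infty$ and $W_i=f_n(Y_i)+o_P(1)$ uniformly in $i$, with $f_n(Y_i)\Rightarrow W$. Indeed, the average over $i$ of a bounded function of $Y_i$ has variance $O(n/r)$.

**Lemma 1.** *Suppose a sequence of random variables converges in law to $W$.*

1. *If it is bounded in $L^q$ for some $q>j$, then its values of $\psi_j$ converge to $\psi_j[W]$.*
2. *If it is bounded in $L^q$ for some $q>1$ and its negative parts are bounded in $L^3$, then the lower limit of its values of $\psi_2$ is at least $\psi_2[W]$. Here $\psi_2$ is given by (2) after centring, and may be $+\infty$.*

*If the distances have shape $W$ at scale $\tau_n$ and the $W_i$ satisfy these bounds uniformly, then the same conclusions hold in probability for $\rho_j(T_n)/\tau_n^j$.*

*Proof.* The quantile functions converge almost everywhere, hence in $L^{q'}$ for $q'<q$. Since $\ln x$ has moments of all orders, part 1 follows from Hölder's inequality. In part 2, the means converge and the quantile functions converge in $L^2(e^{-2},1)$. On $(0,e^{-2})$ the integrand in (2) is nonnegative and Fatou's lemma applies. For the last statement, the empirical moments are bounded in probability by Markov's inequality. ∎

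## 3. The Neighbours of a Window

From now on the returns are independent copies of a variable $U$ with a positive continuous density $p$ satisfying
$$p(t)\sim c_\pm|t|^{-1-\alpha}\quad(t\to\pm\infty),\qquad c_\pm>0,\quad0<\alpha<4,\quad\alpha\ne2.$$
This includes the stable laws with $\alpha<2$ and skewness in $(-1,1)$, and the Student laws with $\alpha$ degrees of freedom. Affine changes of the returns do not affect the $\rho_j$. We therefore assume that $P(|U|>t)\sim t^{-\alpha}$ and, when $\alpha>2$, that $EU=0$. In that case we write $v=EU^2$.

We let $n\to\infty$ with $r/n\to\infty$, and put
$$a=n^{1/\alpha},\qquad K=\ln r.$$
Estimates are stated for large $n$. The constants $c,C$ may depend on fixed parameters, such as the order $q$ of a norm, but not on $n$ or $i$. Unless restricted, $q\ge1$ is arbitrary.

Fix a window $x=Y_i$, and let $x_{(1)}\ge x_{(2)}\ge\cdots$ be the absolute values of its entries. Let $\nu(dt)=c_\pm|t|^{-1-\alpha}dt$. Let $J_l$ be the points of a Poisson process of intensity $\nu$, ordered so that $|J_l|=\Gamma_l^{-1/\alpha}$. We use the following standard facts from the series representation of stable limits [6]. The entries of $x/a$, ordered by absolute value, converge in law to $(J_l)$. If $\alpha<2$, this convergence holds in $\ell^2$. If $\alpha>2$, it holds jointly with
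$$\frac{|x|^2-nv}{a^2}\Rightarrow\sum_{l\ge1}(J_l^2-l^{-2/\alpha})+\text{constant}.$$
Truncation and the inequalities of Markov and Chebyshev also give
$$P(|x|>ta)\le Ct^{-\alpha}\ \ (\alpha<2),\qquad P\big(\big||x|^2-nv\big|>ta^2\big)\le Ct^{-\alpha/2}\ \ (\alpha>2).\tag{3}$$

Another window $y=Y_j$ is *near* if $|i-j|<n$, and *far* otherwise. Write $D=d_i^2=\min(D_{\rm near},D_{\rm far})$ accordingly. The pairs $(x_l,y_l)$ always split into two classes such that the pairs within a class involve disjoint returns: classify $l$ by the parity of $\lfloor l/|i-j|\rfloor$.

Let $P_x(t)$ be the probability, given $x$, that an independent window lies within distance $\sqrt t$ of $x$. Put $Z=|\ln P_x(D_{\rm far})+K|$.

**Lemma 2.** *For $u\ge0$ we have $P(Z>\ln(2n)+u)\le2e^{-u}$. Also $\|\ln D+2K/n\|_q\le C\ln n$.*

*Proof.* Given $x$, the variables $P_x(|x-Y_j|^2)$ for far $j$ are uniform on $(0,1)$. There are at most $r$ of them, and at least $r/(2n)$ of them are mutually independent. Their minimum is $P_x(D_{\rm far})$, which gives the first bound.

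Each coordinate of $Y_j-Y_i$ involves a return that is absent from the earlier coordinates. So this vector has density at most $\|p\|_\infty^n$, and $P(D\le t)\le r(Ct)^{n/2}$. This bounds the negative part of $\ln D+2K/n$.

For the positive part, we have $\|\ln(2+x_{(1)})\|_q\le C\ln n$, and hence $\|\ln^+D\|_q\le C\ln n$. Let $t=\min(D,1)$. The ball of radius $\sqrt t$ about $x$ contains a cube of side $\sqrt{t/n}$, so
$$\frac n2\ln\frac tn-Cn\ln(2+x_{(1)})\le\ln P_x(D_{\rm far})\le Z-K.$$
Now divide by $n/2$ and use $\ln D=\ln t+\ln^+D$. ∎

Given $\varepsilon\ge n^{-1/(5\alpha)}$, call a return *large* if its absolute value exceeds $\varepsilon a$. This has probability $\theta\le C\varepsilon^{-\alpha}/n$, so $n\theta^2\le n^{-1/2}$. A window $y$ *shares* position $l$ with $x$ if $x_l$ and $y_l$ are both large. If it shares at most $g$ positions, then
$$|x-y|^2\ge\sum_{l>g}(x_{(l)}-\varepsilon a)_+^2.\tag{4}$$

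**Lemma 3.** *A given far window shares at least $g$ positions with probability at most $(n\theta^2)^g$. A given near window shares at least $2g$ positions with probability at most $(n\theta^2)^g$. With probability tending to one, no near window shares two positions.*

*Proof.* The first claim is a union bound. So is the second, because $g$ of the $2g$ positions lie in one class. Two shared positions involve four distinct returns, or three if they differ by $|i-j|$. The last claim therefore fails with probability at most $2n(n^2\theta^4+n\theta^3)=O(n^{-1/5})$. ∎

The next lemma produces windows that do match the largest entries of $x$.

**Lemma 4.** *Fix $g\ge1$ and $0<\eta<1$. Suppose the sets $\Omega_n\subset[-\eta a,\eta a]^{n-g}$ satisfy $rn^{-g}P(\Omega_n)\to\infty$, where $P(\Omega_n)$ refers to $n-g$ independent returns. Then, with probability at least $1-\delta(\eta)-o(1)$, some far window is within $\eta a$ of $x$ at each of the $g$ largest entries of $x$, and has its other entries in $\Omega_n$. Here $\delta(\eta)\to0$ as $\eta\to0$.*

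*Proof.* With the stated probability, $3\eta a<x_{(g)}\le x_{(1)}<a/\eta$ and the positions of these $g$ entries all exceed $\eta n$. Condition on such an $x$. The event $A_j$ that a far window $Y_j$ is as required has probability at least $c_\eta n^{-g}P(\Omega_n)$.

If $0<h<\eta n$, then $A_j$ and $A_{j+h}$ are disjoint. This is because the leftmost matched entry of $Y_j$ exceeds $2\eta a$ in absolute value and occupies an unmatched position of $Y_{j+h}$. A run of $\lfloor\eta n\rfloor$ consecutive far windows thus contains a success with probability at least $c_\eta n^{1-g}P(\Omega_n)$. At least $r/(4n)$ such runs involve disjoint returns, and the result follows. ∎

## 4. The Staircase

In this section $\alpha<2$. We begin with the moment bounds needed for Lemma 1.

**Lemma 5.** *For $t>0$ we have $P(D_{\rm near}\le t^2a^2)\le C(t^q+n^{-q})$. If $K\le(\ln n)^3$, then $\|\ln(D/a^2)\|_q\le CK/\ln n$.*

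*Proof.* Take $\varepsilon=n^{-1/(5\alpha)}$. By (4), a window sharing fewer than $m$ positions is at distance at least $x_{(m)}-\varepsilon a$. Cutting $x$ into $m\le n/2$ blocks gives
$$P(x_{(m)}\le ta)\le m\exp(-ct^{-\alpha}/m)\qquad(t\ge\varepsilon).\tag{5}$$
The first claim follows from (5) and Lemma 3, with $m$ a large constant.

For the second, take $m=2\lceil2K/\ln n\rceil+4$. By Lemma 3 and (5), we have $\sqrt D\ge x_{(m)}/2\ge\varepsilon a$ outside an event of probability $4/n$. Off this event, (5) bounds the $L^q$ norm of the negative part of $\ln(D/a^2)$ by $C\ln m$. The exceptional event contributes $o(1)$, by Lemma 2 and the Cauchy–Schwarz inequality. The positive part is bounded using (3). ∎

**Theorem 1** (The Staircase Theorem). *Let $\alpha<2$, let $k\ge1$ be an integer, and suppose $r/n^k\to\infty$ and $r/n^{k+1}\to0$. Then*
$$D=\sum_{l>k}x_{(l)}^2+o_P(a^2).$$
*The empirical distribution of the $d_i^2/a^2$ converges in probability to the law of $S_k$, and $\rho_j(T_n)\to\psi_j[\frac12\ln S_k]$ in probability for every $j$.*

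*Proof.* For fixed $\varepsilon$, Lemma 3 shows that with probability tending to one no window shares $k+1$ positions. Then (4) gives $D\ge\sum_{l>k}(x_{(l)}-\varepsilon a)_+^2$.

Next apply Lemma 4 with $g=k$ and $\Omega_n$ the ball of radius $\eta a$ about the origin. This is permitted because $P(\Omega_n)\to P(S_0\le\eta^2)>0$, the variable $S_0$ being positive stable. With probability at least $1-\delta(\eta)-o(1)$ we obtain
$$\sqrt D\le\Big(\sum_{l>k}x_{(l)}^2\Big)^{1/2}+(k+1)\eta a.\tag{6}$$
Letting $\varepsilon,\eta\to0$ and using the convergence in $\ell^2$ proves the expansion. The other claims follow from the remark after Definition 2 and Lemmas 1 and 5. ∎

We now describe the passage from one step to the next. Let $F$ be the distribution function of $S_0$, and define the random function
$$H(t)=\sum_{I\subset\mathbb N,\ |I|=k}\ \int_{\mathbb R^I}F\Big(t-\sum_{l\notin I}J_l^2-\sum_{l\in I}(J_l-y_l)^2\Big)\,\nu^{\otimes I}(dy).$$

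**Theorem 2.** *Let $\alpha<2$, let $k\ge2$, and suppose $r/n^k\to\kappa\in(0,\infty)$. The empirical distribution of the $d_i^2/a^2$ converges in probability to the law of a variable $S_{k,\kappa}$ given by*
$$P(S_{k,\kappa}>t)=E\big[e^{-\kappa H(t)};\ S_{k-1}>t\big].$$
*This law lies stochastically between those of $S_k$ and $S_{k-1}$, and $\rho_j(T_n)\to\psi_j[\frac12\ln S_{k,\kappa}]$ in probability for every $j$.*

*Proof.* Fix $t>0$. It suffices to find the first two moments of the proportion of windows with $d_i^2>ta^2$. We treat two disjoint windows $x,x'$, the calculation for one window being the same.

Inequality (6) still holds with $k-1$ in place of $k$, and $S_{k-1}$ has no atoms. So, up to an error in probability that vanishes as $\varepsilon\to0$, we may restrict attention to windows satisfying
$$\sum_{l\ge k}(x_{(l)}-\varepsilon a)_+^2>ta^2,$$
and likewise for $x'$. By (4), any window within $a\sqrt t$ of $x$ then shares at least $k\ge2$ positions with it. By Lemma 3, we may ignore the $O(n)$ windows that overlap $x$ or $x'$.

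Condition on $x$ and $x'$. By the Skorokhod representation, we may assume that their ordered entries, divided by $a$, converge in $\ell^2$ to independent sequences $J,J'$. Each window has boundedly many large entries, in uniformly random positions. We may thus also assume that the differences between large positions, taken within $x$ and within $x'$, are all distinct.

An independent window $y$ shares more than $k$ positions with $x$ with probability $O(n^{-k-1})$. For a set $I$ of $k$ large positions, $n^k$ times the law of $(y_l/a)_{l\in I}$ converges to $\nu^{\otimes I}$ on the set where all coordinates exceed $\varepsilon$ in absolute value. The other entries of $y/a$ are independent of these. Their squared length converges in law to $S_0$, and their inner product with $x/a$ tends to zero in probability. All other choices of $I$ and $(y_l)$ contribute nothing to $H(t)$, again by (4). Hence $n^kP_x(ta^2)\to H(t)<\infty$.

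Let $A_j$ be the event that $Y_j$ is within $a\sqrt t$ of $x$ or of $x'$. Being close to both requires $k+1$ large entries, so $\sum_jP(A_j)\to\kappa(H(t)+\tilde H(t))$, where $\tilde H$ is formed from $J'$. The Poisson approximation of [1] gives
$$\Big|P(\text{no }A_j\text{ occurs})-e^{-\sum_jP(A_j)}\Big|\le\sum_{|j-j'|<n}P(A_j)P(A_{j'})+\sum_{0<|j-j'|<n}P(A_j\cap A_{j'}).$$
The event $A_j\cap A_{j'}$ requires two sets of $k$ large returns, each chosen from boundedly many possibilities. The two sets cannot coincide, since the differences are distinct, and they can meet for only boundedly many values of $j'-j$. The right side is therefore $O(r(n^{1-2k}+n^{-k-1}))=O(1/n)$.

So the conditional probability that neither window has a neighbour within $a\sqrt t$ tends to $e^{-\kappa H(t)}e^{-\kappa\tilde H(t)}$. This gives the required moments. The stochastic bounds hold because $H(t)=0$ for $t\le S_k$, and Lemmas 1 and 5 complete the proof. ∎

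## 5. Returns with Finite Variance

In this section $2<\alpha<4$. Let $G=\int_0^\infty t^{1-\alpha/2}e^{-t}dt$ and $K'=\ln(r/n)$, and assume that
$$(G/K')^{2/\alpha}\ln n\to b\in(0,\infty].\tag{7}$$
In particular $K=O((\ln n)^{\alpha/2})$. Every polynomial sample size has $b=\infty$.

We first find how quiet a window can be. Let $\gamma(\mu)=\ln Ee^{-\mu(U^2-v)}$. As $\mu\to0$,
$$\gamma''(\mu)\sim EU^4e^{-\mu U^2}\sim\tfrac\alpha2G\mu^{\alpha/2-2},$$
and hence $\mu\gamma'(\mu)-\gamma(\mu)\sim G\mu^{\alpha/2}$. Define $\lambda$, $t_*$ and $\omega$ by
$$n(\lambda\gamma'(\lambda)-\gamma(\lambda))=K',\qquad t_*=nv-n\gamma'(\lambda),\qquad\omega=\lambda a^2.$$
Then $\omega\sim(K'/G)^{2/\alpha}$, so $\sqrt{K'}\ll\omega\ll K'$ and $(\ln n)/\omega\to b$. We also have $nv-t_*=O(K'a^2)=o(n)$ and
$$Ee^{-\lambda(|Y_j|^2-t_*)}=n/r.\tag{8}$$

**Lemma 6.** *Fix $\eta>0$, and let $N_j=\sum_l\min(y_l^2,\eta a^2)$ for $y=Y_j$.*

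1. *We have $E\max_je^{-\lambda(N_j-t_*)}\le CK'$. Consequently $\|(t_*-\min_jN_j)_+\|_q=o(a^2)$.*
2. *Suppose $0\le u=O(\omega)$. With probability at least $(n/r)e^{u+\eta\omega/2}$, a given window lies in $[-\eta a,\eta a]^n$ and has squared length at most $t_*+u/\lambda+\eta a^2$.*

*Proof.* (1) Put $\xi_l=\min(U_l^2,\eta a^2)-v$. Then $E\xi_l\le0$, and $\tilde\gamma=\ln Ee^{-\lambda\xi_l}$ satisfies $0\le\tilde\gamma\le\gamma(\lambda)+C/n$. Consider $h=\lfloor n/K'\rfloor$ consecutive windows. For each of them, $N_j-nv$ is the sum of the $\xi_l$ over their common part, plus a partial sum extending to the left, plus a partial sum extending to the right. The three pieces are independent. Apply Doob's $L^2$ inequality to the two submartingales $\exp(-\frac\lambda2\sum\xi_l)$. Over these $h$ windows it gives
$$E\max_je^{-\lambda(N_j-nv)}\le16e^{(n+h)\tilde\gamma}\le Ce^{n\gamma(\lambda)}.$$
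Now sum over the $O(rK'/n)$ groups of windows and use (8). The consequence follows because $\ln K'=o(\omega)$.

(2) Let $u'=u+3\eta\omega/4$. Tilt each entry by $e^{-\mu U^2}$, with $\mu$ chosen to make the mean of $|y|^2$ equal to $t_*+u'/\lambda$. Since $n\lambda^2\gamma''\asymp K'$ on $[\lambda/2,\lambda]$ and $u'=o(K')$, such a $\mu$ exists and $\mu\sim\lambda$. Under the tilted law $Q$, Chebyshev's inequality gives $\lambda(|y|^2-t_*)=u'+O_P(\sqrt{K'})$. The $Q$-probability of an entry outside $[-\eta a,\eta a]$ is $O(e^{-\mu\eta^2a^2})=o(1)$. By convexity of $\gamma$,
$$\frac{dP}{dQ}=e^{\mu(|y|^2-nv)+n\gamma(\mu)}\ge e^{\mu(|y|^2-t_*)-K'}.$$
The required probability is therefore at least $e^{-K'+u'-o(\omega)}$. ∎

For the rest of this section, take $\varepsilon=(\ln n)^{-6}$ and let $I_j$ be the set of positions shared by $Y_j$. A bar denotes clipping to the interval $[-a\ln n,a\ln n]$.

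**Lemma 7.** *Outside an event of probability $e^{-(\ln n)^2}$, every other window $y=Y_j$ satisfies*
$$|x-y|^2\ge\sum_{l\notin I_j}\bar x_l^2+R_j-\frac{a^2}{\ln n},\qquad\text{where }R_j=\sum_{l\notin I_j}\bar y_l^2.$$

*Proof.* We have $|x-y|^2\ge\sum_{l\notin I_j}(\bar x_l-\bar y_l)^2$. Each term $\bar x_l\bar y_l1\{l\notin I_j\}$ is bounded by $a^2(\ln n)^{-5}$ and has second moment at most $v^2$. Since $EU=0$, its mean is $O((\varepsilon a)^{2-2\alpha})=o(a^2/(n\ln n))$. Apply Bernstein's inequality to each of the two classes of pairs. As $a^4/n$ is a positive power of $n$, the sum of these terms exceeds $a^2/(2\ln n)$ with probability at most $e^{-(\ln n)^3}$. Now sum over $j$. ∎

**Theorem 3.** *Let $2<\alpha<4$ and assume (7). Then*
$$D=t_*+\sum_{l\ge2}\min(x_{(l)}^2,ba^2)+o_P(a^2).$$
*At scale $\tau_n=n^{2/\alpha-1}/(4v)$, the distances have shape*
$$X_b=\sum_{l\ge2}\big(\min(\Gamma_l^{-2/\alpha},b)-l^{-2/\alpha}\big).$$
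*Moreover $\rho_1(T_n)/\tau_n\to\psi_1[X_b]$ in probability, and $\rho_2(T_n)/\tau_n^2\ge\psi_2[X_b]-o_P(1)$.*

*Proof.* The sum in the expansion equals
$$\min_{g\ge1}\Big[\sum_{l>g}x_{(l)}^2+(g-1)ba^2\Big],$$
where $0\cdot\infty=0$, and the minimizing $g$ is bounded in probability.

For the upper bound, fix $g$, taking $g=1$ if $b=\infty$. Use Lemma 6(2) with $u=(g-1)\ln n$, and note that deleting $g$ coordinates only increases its probability. Lemma 4 then provides a far window $y$ with
$$|x-y|^2\le g\eta^2a^2+|\hat x|^2+t_*+\frac{(g-1)\ln n}{\lambda}+\eta a^2-2\hat x\cdot\hat y,$$
where a hat deletes the $g$ matched positions. Choose the first such window. This choice does not depend on the order of the entries of $\hat x$, which is uniformly random. Averaging over that order, the second moment of $\hat x\cdot\hat y$ is at most
$$\frac{\big((\sum_l\hat x_l)^2+|\hat x|^2\big)|\hat y|^2}{n-g-1}=O_P(n).$$
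Thus $\hat x\cdot\hat y=o_P(a^2)$, and letting $\eta\to0$ gives the upper bound.

For the lower bound, every window satisfies
$$R_j\ge N_j-|I_j|\eta a^2.\tag{9}$$
Let $\Xi$ be the sum of $n^{(1-\eta)(|I_j|-1)}e^{-\lambda(R_j-t_*)}$ over the far windows with $|I_j|\ge2$. Clipping changes (8) by a bounded factor, and deleting $g$ coordinates changes it by a factor of at most $2^g$. Since $n\theta^2\le(\ln n)^{48}/n$,
$$E\Xi\le Cn\sum_{g\ge2}(2n\theta^2)^gn^{(1-\eta)(g-1)}\to0.$$
Each of these windows satisfies
$$R_j\ge t_*+\frac{(1-\eta)(|I_j|-1)\ln n-\ln^+\Xi}{\lambda}.\tag{10}$$
With probability tending to one, $\bar x=x$ and every near window has $|I_j|\le1$. In Lemma 7, use (9) and Lemma 6(1) when $|I_j|\le1$, and (10) otherwise. Letting $\eta\to0$ proves the expansion.

Put $D_0=t_*+nv\sim2nv$ and $W_i=(D_0/a^2)\ln(D/D_0)$. The expansion gives the stated shape. It remains to check the moment bounds in Lemma 1.

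Fix $\eta$ so small that $(1-\eta)(\ln n)/\lambda\ge\eta a^2$. We have $\sum_{l\notin I_j}\bar x_l^2\ge N_i-|I_j|\eta a^2$, and $\|N_i-nv\|_q\le Ca^2$ by Rosenthal's inequality. By Lemma 3, the near windows have $|I_j|\le C$ outside an event of probability $n^{-q}$. So Lemmas 6 and 7, together with (9) and (10), give $\|(D_0-D)_+\|_q\le Ca^2$. In particular, $P(D<D_0/2)$ decays faster than any power of $n$. Using Lemma 2 on that event, we see that the negative part of $W_i$ is bounded in every $L^q$.

Finally let $1<q<q'<\alpha/2$, and let $y$ be the shortest far window. It is independent of $x$, so $\|x\cdot y\|_2\le C\sqrt n$. By (3), $\|(|y|^2-t_*)_+\|_{q'}\le CK'a^2$. By Lemma 6(2), $P(|y|^2>t_*+a^2)\le\exp(-\frac12e^{\omega/2})$. Hölder's inequality gives $\|(|y|^2-t_*)_+\|_q\le Ca^2$. Since $W_i\le(|x-y|^2-D_0)/a^2$, another use of (3) shows that $W_i$ is bounded in $L^q$. ∎

## 6. The Gaussian Range

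We now treat all the remaining sample sizes, for both ranges of $\alpha$. These are the ones with
$$K/(\ln n)^{\max(1,\alpha/2)}\to\infty.\tag{11}$$
The tilt $\lambda$ is chosen afresh in this section.

**Definition 3.** For $\mu>0$, let $\Lambda_\mu(u)=-\ln Ee^{-\mu(u-U)^2}$ and $\phi(\mu)=nE\Lambda_\mu(U)$. Let $\lambda$ solve $\phi(\lambda)-\lambda\phi'(\lambda)=K$, and put
$$M=\lambda\phi'(\lambda),\qquad s^2=n\operatorname{Var}\Lambda_\lambda(U),\qquad\tau=\frac s{2M}.$$

The function $\phi$ is strictly concave, and the next proof shows that $\phi(\mu)-\mu\phi'(\mu)$ increases from $0$ to $\infty$. So $\lambda$ is an increasing function of $K/n$. By passing to subsequences, we may assume that it converges in $[0,\infty]$.

In the *sparse case* $\lambda\to0$, put $L=\frac\alpha2\ln(1/\lambda)$ and $k=n(\lambda/L)^{\alpha/2}$. Otherwise we are in the *dense case*, and we put $L=1$ and $k=n$. Let $K_0=\min(K,n)$ and
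$$h(\mu)=\phi(\lambda)+\phi'(\lambda)(\mu-\lambda)-\phi(\mu)\ge0.$$
Let $Q_{\mu,u}$ have density $e^{\Lambda_\mu(u)-\mu(u-y)^2}p(y)$, and let $m_{q,\mu}(u)$ be the $q$th moment of $\xi=\mu(u-y)^2$ under this law. Note that $m_{1,\mu}=\mu\,\partial_\mu\Lambda_\mu$. Let $m_q^*$ be the supremum of $m_{q,\mu}$ over $\lambda/2\le\mu\le2\lambda$.

**Lemma 8.** *The following estimates hold.*

1. *We have $s^2\asymp kL^2$. For $q\ge2$, both $nE|\Lambda_\lambda(U)-E\Lambda_\lambda(U)|^q$ and $nEm_q^*(U)$ are at most $CkL^q$.*
2. *For fixed $0<\delta\le1/2$, we have $h((1\pm\delta)\lambda)\ge c_\delta K_0$.*
3. *In the sparse case, $L\sim\ln(n/K)$ and $s^2\sim4kL^2/(4-\alpha)$. If $\alpha<2$, then $K\sim kL$ and $M\sim\alpha K/(2-\alpha)$. If $\alpha>2$, then $K\sim Gn\lambda^{\alpha/2}$, $M\sim2nv\lambda$ and $2nv\lambda-M\asymp K$.*
4. *In the dense case, $M\asymp n$. If $\lambda\to\infty$, then $M\sim n/2$ and $s^2\sim n\operatorname{Var}\ln p(U)$.*

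*Proof.* In the dense case, write
$$e^{-\Lambda_\mu(u)}=\mu^{-1/2}\int e^{-y^2}p(u+y/\sqrt\mu)\,dy.$$
The ratio $p(u+y)/p(u)$ and its reciprocal are at most $C(1+|y|)^{1+\alpha}$. Hence $m_{q,\mu}$ and $\Lambda_\mu-\frac12\ln(\mu/\pi)+\ln p$ are uniformly bounded for $\mu$ bounded away from zero. As $\mu\to\infty$, the latter function tends pointwise to $0$, and $m_{1,\mu}\to1/2$. Dominated convergence gives all the claims when $\lambda\to\infty$. When $\lambda$ has a finite positive limit, we use in addition that $\phi$ is strictly concave and that $\Lambda_\mu$ is not constant.

In the sparse case, write $\Lambda=\Lambda_\lambda(u)$ and $z=\sqrt\lambda\,u$. The density of $\sqrt\lambda\,U$ lies between $ce^{-L}(1+|z|)^{-1-\alpha}$ and $Ce^{-L}|z|^{-1-\alpha}$. With $e_\lambda=-\ln Ee^{-2\lambda U^2}=O(e^{-L}+\lambda)$, we obtain
$$0\le\Lambda\le\min\big(2z^2+e_\lambda,\ L+C\ln(2+|z|)\big),\qquad\tfrac12e^{-(|z|+1)^2}\le e^{-\Lambda}\le e^{-(|z|-1)_+^2}+Ce^{-L}.$$
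Put $z=w\sqrt L$. These bounds show that $(\Lambda-e_\lambda)_+/L$ tends to $\min(w^2,1)$ and is at most $C\min(w^2,\ln(2+|w|))$. The density of $U\sqrt{\lambda/L}$, multiplied by $n/k$, tends to that of $\nu$ and is at most $C|w|^{-1-\alpha}$. By dominated convergence,
$$nE\Lambda_\lambda(U)^q\sim kL^q\int\min(w^2,1)^q\,\nu(dw)=\frac{2q}{2q-\alpha}\,kL^q.\tag{12}$$
This holds for $q\ge2$, and also for $q=1$ if $\alpha<2$, since in these cases $ne_\lambda^q=o(kL^q)$. If $\alpha>2$, then $E\Lambda\le2v\lambda$ by Jensen's inequality. In both ranges $(E\Lambda)^2=o(E\Lambda^2)$, which gives the formula for $s^2$ and the first bound in part 1.

If $\Lambda_\mu(u)\le1$, then $m_{q,\mu}(u)\le CE\min(\mu^2(u-U)^4,1)$. Because $\alpha<4$, the mean of this bound over $u$ is $O(\mu^{\alpha/2})$. If $\Lambda_\mu(u)>1$, then $Q_{\mu,u}(\xi>\Lambda_\mu(u)+t)\le e^{-t}$, so $m_{q,\mu}\le C\Lambda_\mu^q$. Since $\mu^{-q}m_{q,\mu}$ decreases in $\mu$, we have $m_q^*\le4^qm_{q,\lambda/2}$. This completes part 1.

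If $\alpha<2$, then (12) shows that the concave function $\phi/n$ is regularly varying at $0$ with index $\alpha/2$. Hence $M\sim\frac\alpha2\phi(\lambda)$ and
$$h((1\pm\delta)\lambda)/\phi(\lambda)\to1\pm\alpha\delta/2-(1\pm\delta)^{\alpha/2}>0.$$
Parts 2 and 3 follow.

If $\alpha>2$, let $f(t)=e^{-t}-1+t$ and let $U'$ be an independent copy of $U$. Then
$$E\Lambda_\lambda(U)=2v\lambda-Ef(\lambda(U-U')^2)+Ef(\Lambda_\lambda(U)).$$
Put $c_\alpha=\int f(z^2)\,\nu(dz)=G/(\alpha/2-1)$. Since $P(|U-U'|>t)\sim2t^{-\alpha}$, the first expectation on the right is asymptotic to $2c_\alpha\lambda^{\alpha/2}$. The second is asymptotic to $c_\alpha\lambda^{\alpha/2}$ by dominated convergence, because $\Lambda\to z^2$ for fixed $z$ and $f(\Lambda)\le Cf(z^2)+C\lambda^2$. Thus $2nv\lambda-\phi(\lambda)\sim c_\alpha n\lambda^{\alpha/2}$. The left side is convex, so this relation may be differentiated, and parts 2 and 3 follow as before. ∎

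Under (11), the lemma gives
$$k\to\infty,\qquad M\ge cK_0,\qquad K_0/s\ge c\sqrt k,\qquad\ln n\le\ln k+CL=o(s).$$
We can now replace $D_{\rm far}$ by a sum of independent terms. Put $\Sigma(\mu)=\sum_l\Lambda_\mu(x_l)-\phi(\mu)$ and $\Sigma=\Sigma(\lambda)$.

**Lemma 9.** *Under (11), we have $\lambda D_{\rm far}-M=\Sigma+o_P(s)$ and $\|\min(\lambda D_{\rm far}-M,K_0)\|_q\le Cs$.*

*Proof.* Rosenthal's inequality and Lemma 8(1) give $\|\Sigma\|_q\le Cs$, and $\|\mu\Sigma'(\mu)\|_q\le Cs$ for $\lambda/2\le\mu\le2\lambda$. Integrating in $\mu$, the variable
$$\Delta_\delta=\sup_{|\mu-\lambda|\le\delta\lambda}|\Sigma(\mu)-\Sigma|$$
satisfies $\|\Delta_\delta\|_q\le C\delta s$, with $C$ independent of $\delta\le1/2$. Similarly, the sums $V_j=\sum_lm_j^*(x_l)$ satisfy $\|V_2\|_q\le Cs^2$ and $EV_3=o(s^3)$. Lemma 2 gives $\|Z\|_q=o(s)$.

Since $\phi(\lambda)=K+M$, Chernoff's bound reads $\ln P_x(t)\le\lambda t-K-M-\Sigma$. Therefore
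$$\lambda D_{\rm far}-M\ge\Sigma-Z,$$
which gives the lower half of both claims.

For the upper half, let $t=(M+u)/\lambda$ and consider
$$\Phi(\mu)=\sum_l\Lambda_\mu(x_l)-\mu t=K-h(\mu)+\Sigma(\mu)-u\mu/\lambda.$$
Suppose that
$$\Delta_\delta+|u|<c_\delta K_0.\tag{13}$$
By Lemma 8(2), $\Phi((1\pm\delta)\lambda)<\Phi(\lambda)$, so $\Phi$ has a critical point $\mu$ between these endpoints. Under $Q=\bigotimes_lQ_{\mu,x_l}$, the variable $\Theta=\mu(|x-y|^2-t)$ has mean zero, and $dP/dQ=e^{\Theta-\Phi(\mu)}$. For every $w>0$ it follows that
$$\ln P_x(t+2w/\lambda)\ge\ln Q(|\Theta|\le w)-w-K-\Sigma-\Delta_\delta+u-\delta|u|.$$
Since $\ln P_x(D_{\rm far})\le Z-K$, we conclude that $\lambda D_{\rm far}-M\le u+2w$ whenever (13) holds and
$$u-\delta|u|>\Sigma+\Delta_\delta+Z+w-\ln Q(|\Theta|\le w).\tag{14}$$

First take $\delta=1/2$, $w=2\sqrt{V_2}$ and $u=2(|\Sigma|+\Delta_\delta+Z+w+1)$. Whenever (13) holds, Chebyshev's inequality gives (14). If (13) fails, then $K_0\le Cu$. In either case $\min(\lambda D_{\rm far}-M,K_0)\le Cu$, which proves the moment bound.

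Next take $\delta$ small and $w=\delta s$. Under $Q$, the variable $\Theta$ is a sum of independent centred terms, with total variance at most $V_2=O_P(s^2)$ and total third absolute moment at most $8V_3=o_P(s^3)$. Lindeberg's replacement bound, applied to a smooth bump supported in $[-\delta,\delta]$, gives $-\ln Q(|\Theta|\le\delta s)=O_P(1)$ uniformly in $\mu$. Define $u$ by $u-\delta|u|=\Sigma+\Delta_\delta+3\delta s$. Then (13) and (14) hold with probability tending to one, and $\|u+2w-\Sigma\|_1\le C\delta s$. Now let $\delta\to0$. ∎

**Theorem 4.** *Let $0<\alpha<4$ with $\alpha\ne2$, and assume (11). The distances have standard normal shape at the scale $\tau$ of Definition 3, and $\rho_j(T_n)/\tau^j\to\psi_j[\mathcal N]$ in probability for every $j$. If $K=o(n)$, then*
$$\tau\sim\frac{2-\alpha}{\alpha\sqrt{4-\alpha}}\sqrt{\frac{\ln(n/K)}K}\quad(\alpha<2),\qquad\tau\sim\frac{(\ln(n/K))^{1-\alpha/4}}{2v\sqrt{(4-\alpha)n}}\Big(\frac{Gn}K\Big)^{2/\alpha-1/2}\quad(\alpha>2).$$
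*If $K/n$ has a positive finite limit, then so does $n\tau^2$. If $K/n\to\infty$, then $n\tau^2\to\operatorname{Var}\ln p(U)$.*

*Proof.* The formulas for $\tau$ follow from Lemma 8. Call an event *negligible* if its probability is $O(\tau^q)$ for every $q$.

We first show that the event $\lambda D_{\rm near}\le M+c_0K_0$ is negligible when $c_0>0$ is small. If $\alpha<2$, then $\tau\asymp k^{-1/2}$ and $(M+K_0)/\lambda\le Ca^2k^{1-2/\alpha}$, so Lemma 5 applies.

If $\alpha>2$, let $\Delta=2nv-M/\lambda$. Lemma 8 and the strict concavity of $\phi$ give $\Delta\asymp a^2K_0^{1-2/\alpha}$ and $\Delta\ge2c_0K_0/\lambda$. For any other window $y$, the Cauchy–Schwarz inequality over the two classes of pairs gives $Ee^{-\mu(|x-y|^2-2nv)}\le e^{Cn\mu^{\alpha/2}}$. Taking $\mu=(\ln n)^{2/\alpha}/a^2$, we obtain
$$P(D_{\rm near}\le2nv-\Delta/2)\le2n^{C+1}e^{-\mu\Delta/2}.$$
This decays faster than any power of $n$, because $\mu\Delta/\ln n\asymp(K_0/\ln n)^{1-2/\alpha}\to\infty$.

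Lemma 9 therefore holds with $D$ in place of $D_{\rm far}$. The variables $W_i=(M/s)\ln(\lambda D/M)$ thus equal $\Sigma/s+o_P(1)$. By Lemma 8(1) and Lyapunov's theorem, $\Sigma/s\Rightarrow\mathcal N$, which proves the statement about the shape.

It remains to bound the moments of $W_i$. We have the rough estimate $\|\ln(\lambda D/M)\|_q\le C\tau^{-2}$. It follows from Lemma 5 if $\alpha<2$ and $k\le\ln n$, and from Lemma 2 otherwise. In either lemma the centring may be replaced by $\ln(M/\lambda)$, since $\lambda D/M\to1$ in probability. Negligible events therefore contribute nothing to the moments of $W_i$.

By Lemma 9, the event $\lambda D<M/2$ is negligible, and $W_i$ has bounded moments on the event $-M/2\le\lambda D-M\le K_0$. The remaining event $\lambda D-M>K_0$ has probability $O((s/K_0)^q)$ for every $q$. It is negligible when $K_0\asymp M$, which leaves only the sparse case with $\alpha>2$.

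In that case $W_i\le(\lambda D-M)/s$. By Hölder's inequality, it is enough to show that $\|(\lambda D-M)_+\|_q\le CK$ off a negligible event. Since $2nv\lambda-M\asymp K$ and $\lambda a^2\le CK$, it suffices to bound the $L^q$ norm of $(D-2nv)_+$ by $Ca^2$ off such an event.

Let $\hat x$ be $x$ without its $g$ largest entries, where $g$ is a large constant. Match these $g$ entries to within $1$, and apply (3) and Chebyshev's inequality to the others. This gives
$$P_x\big(|\hat x|^2+nv+Ca^2+C|\hat x|\big)\ge c(2+x_{(1)})^{-g(1+\alpha)}.$$
Since $K/\ln n\to\infty$, the right side exceeds $e^{Z-K}$ off a negligible event. There we have $D\le|\hat x|^2+nv+Ca^2+C|\hat x|$. Finally, for $t\ge1$, Bernstein's inequality gives
$$P(|\hat x|^2-nv>t^2a^2)\le P(x_{(g+1)}^2>ta^2)+P\Big(\sum_l\min(x_l^2,ta^2)-nv>t^2a^2\Big)\le Ct^{-g}+e^{-ct}.$$
Taking $g>2q$ proves the bound, and Lemma 1 completes the proof. ∎

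## 7. Applications to Financial Returns

The first slide statistic measures the spread of the $\ln d_i$. For stable returns, we can now say exactly when this spread disappears.

**Corollary 1.** *Let $\alpha<2$. The following are equivalent.*

1. *$\ln r/\ln n\to\infty$.*
2. *$\rho_1(T_n)\to0$ in probability.*
3. *For some constants $c_n$, the empirical distribution of the $d_i/c_n$ converges in probability to the point mass at $1$.*

*Proof.* The first condition implies the others by Theorem 4. If it fails, then some subsequence satisfies the hypotheses of Theorem 1 or Theorem 2. Every $S_k$ takes arbitrarily small and arbitrarily large values with positive probability, so the limit law is not a point mass. By Proposition 1, both of the other conditions fail. ∎

At polynomial sample sizes, the slope of the $\rho_1$ curve on logarithmic axes detects infinite variance. When $2<\alpha<4$, it recovers the tail index.

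**Corollary 2.** *If $r\le n^\beta$ for some fixed $\beta$, then in probability*
$$\frac{\ln\rho_1(T_n)}{\ln n}\to\min\Big(0,\ \frac2\alpha-1\Big).$$

*Proof.* For $\alpha<2$, apply Theorems 1 and 2 along subsequences. For $\alpha>2$, apply Theorem 3 with $b=\infty$. ∎

Thus $\rho_1$ stays bounded away from zero for a stable model, and has order $n^{-1/3}$ for a model with tail index $3$. By comparison, for normal returns of variance $v$, Bernstein's inequality puts all squared distances within $O(\sqrt{n\ln n})$ of $2nv$. In that case $\rho_1=O_P(\sqrt{(\ln n)/n})$.

Ralph found $\rho_2$ to be positive for the S&P 500 over some periods, and negative for normal samples. Our last result shows that this sign is not determined by the return distribution.

**Corollary 3.** *Under (11), $\rho_2(T_n)<0$ with probability tending to one. On the other hand, there is a $\delta>0$ such that, if $0<|\alpha-2|<\delta$ and $n\ll r\ll n^2$, then $\rho_2(T_n)>0$ with probability tending to one.*

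*Proof.* The first statement follows from Theorem 4 and Proposition 1.

For the second, let $X(\alpha)=\sum_{l\ge2}(\Gamma_l^{-2/\alpha}-l^{-2/\alpha})$. For each $q$, all but finitely many terms have $L^q$ norm $O(l^{-2/\alpha-1/2})$, uniformly for $\alpha$ near $2$. The remaining terms are at least $-1$ and are bounded in $L^{3/2}$. Hence $X(\alpha)\to X(2)$ in probability as $\alpha\to2$. These variables are bounded in $L^{3/2}$, and their negative parts are bounded in every $L^q$. Since $E\Gamma_2^{-2}=\infty$, formula (2) gives $\psi_2[X(2)]=+\infty$. By Lemma 1(2), $\psi_2[X(\alpha)]\to\infty$, and Theorem 3 settles the case $\alpha>2$.

For $\alpha<2$, write $S_1=m+X(\alpha)$, where $m=\sum_{l\ge2}l^{-2/\alpha}\to\infty$ as $\alpha\to2$. The variable $W=m\ln(S_1/m)$ tends to $X(2)$ and is at most $X(\alpha)$. It is at least $-2X(\alpha)_-$ unless $S_1<m/2$. That event has probability $O(m^{-q})$ for every $q$, and on it we may use $S_1\ge\Gamma_2^{-2/\alpha}$. So Lemma 1(2) applies again and gives $m^2\psi_2[\ln S_1]\to\infty$. Now use Theorem 1 with $k=1$. ∎

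## 8. Conclusions and Future Work

For independent returns with tail index $0<\alpha<4$, $\alpha\ne2$, we have found the limiting shape of the nearest neighbour distances and the asymptotic value of $\rho_1(T_n)$ at every sample size $r\gg n$. We have also found all the higher slide statistics, except in the range of Theorem 3. The sample size enters as strongly as the tail index does, so empirical and simulated curves should be compared at the same $r$. Corollary 3 shows that heavy tails alone can make $\rho_2$ positive, without any dependence between the returns.

These results are asymptotic in $n$, and they do not evaluate the statistics for a small window such as $n=3$. We have also left aside the boundary index $\alpha=2$ and the indices $\alpha\ge4$. It would be useful to know for exactly which $\alpha$ and $k$ the constant $\psi_2[\ln S_k]$ is positive, and whether $\psi_2[X_\infty]$ is positive at $\alpha=3$.

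The most important extension is to models in which large returns arrive in clusters. We expect the nearest neighbour to cancel whole clusters there, but we have not proved this.

## References

1. R. Arratia, L. Goldstein and L. Gordon, Two moments suffice for Poisson approximations: the Chen–Stein method, *Ann. Probab.* 17 (1989), 9–25.
2. K. Beyer, J. Goldstein, R. Ramakrishnan and U. Shaft, When is "nearest neighbor" meaningful?, *Proc. ICDT* (1999), 217–235.
3. G. Biau and D. M. Mason, High-dimensional $p$-norms, in *Mathematical Statistics and Limit Theorems*, Springer, 2015.
4. A. Dembo and I. Kontoyiannis, The asymptotics of waiting times between stationary processes, allowing distortion, *Ann. Appl. Probab.* 9 (1999), 413–429.
5. P. Gopikrishnan, M. Meyer, L. A. N. Amaral and H. E. Stanley, Inverse cubic law for the distribution of stock price variations, *Eur. Phys. J. B* 3 (1998), 139–140.
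6. R. LePage, M. Woodroofe and J. Zinn, Convergence to a stable distribution via order statistics, *Ann. Probab.* 9 (1981), 624–632.
7. M. D. Penrose and J. E. Yukich, Laws of large numbers and nearest neighbor distances, arXiv:0911.0331.
8. W. J. Ralph, The slide dimension of point processes, arXiv:1404.4339.
9. W. J. Ralph, Slide statistics and financial returns, arXiv:1503.05629.
10. M. Rao, Y. Chen, B. C. Vemuri and F. Wang, Cumulative residual entropy: a new measure of information, *IEEE Trans. Inform. Theory* 50 (2004), 1220–1228. (After integration by parts, $\psi_1$ is the functional studied there.)
11. C.-H. Rhee, J. Blanchet and B. Zwart, Sample path large deviations for Lévy processes and random walks with regularly varying increments, *Ann. Probab.* 47 (2019), 3551–3605.
12. E.-h. Yang and Z. Zhang, On the redundancy of lossy source coding with abstract alphabets, *IEEE Trans. Inform. Theory* 45 (1999), 1092–1110.
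13. C.-C. M. Yeh et al., Matrix Profile I: all pairs similarity joins for time series, *Proc. IEEE ICDM* (2016), 1317–1322.
14. A. L. Young and D. B. Dunson, Consistent entropy estimation for stationary time series, arXiv:1904.05850.
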